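\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eb}{\bar{\mathbf{e}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\gh}{\hat{\mathbf{g}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
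\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{[\![#1]\!]_T}

\begin{document}

\title{Error Containment in Distributed Non-Convex Optimization: Node-Wise Guarantees and Their Logarithmic Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a convex regularizer plus $K$ smooth non-convex losses, each acting on its own subspace and held by its own node, when the reported gradients contain arbitrary and unknown errors. Existing guarantees pool these errors into one network-wide floor. We show that each error can instead be confined to the subspace of the node that commits it. Assuming known bounds on the range, gradient, and smoothness of each loss, we develop a single-loop algorithm whose stationarity residual splits into $K$ terms, one per subspace. Over $T$ rounds, the root mean square of the $k$-th term is at most $1+\gamma$ times that of node $k$'s own error, plus $\cO(\sqrt{K\ln T/T})$, for any fixed $\gamma>0$. Hence a variable whose own losses are evaluated exactly has vanishing average residual, whatever gradients the other nodes report. For Lipschitz regularizers and locally known delay bounds, delays are confined in the same way. The factor $1$ cannot be lowered, errors cannot be confined more finely than to a node, and every method that is judged at the points it queries must pay the factor $K\ln T$ in the worst case. In contrast, fixed-penalty ADMM and the usual gradient methods can carry a constant fraction of an error over arbitrarily many hops.
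\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ocalization}, state estimation, and multi-agent learning lead to non-convex problems whose objective is a sum of local losses. Each loss involves a few of the variables and is known to a single node \cite{kumar2017,cannelli2021}. Distributed solvers for these problems exchange gradients, and in a deployed network the gradients are of very uneven quality. Most sensors are accurate, some are miscalibrated or slow, and a few have failed altogether. Which is which is rarely known, and it may change while the algorithm runs.

First-order methods tolerate such errors up to a floor \cite{devolder2014,dvurechensky2017,shyam2026}. The distributed inexact successive convex approximation ADMM (DISC-ADMM) of Kumar, Rajawat, and Palomar \cite{kumar2019} brings this principle to networks, with errors of any origin. Its guarantee is an $\cO(E_T+1/T)$-stationary iterate, where $E_T$ is a time average of squared gradient errors to which every node contributes. One failed sensor therefore voids the guarantee of every variable, however far away. This raises a basic question for decentralized operation: \emph{can each part of a network be made to pay only for its own errors?}

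Under strong convexity or second-order sufficient conditions, the effect of a static perturbation decays with distance \cite{rebeschini2019,shin2022}. Without them, a wrong gradient can keep a whole network in motion. We give an example in which standard methods pass half of the error to a variable at any prescribed distance from all faults. The difficulty is one of attribution. A variable whose derivative stays large cannot tell whether the measurements behind it are wrong or whether it is being pushed by the rest of the network.

In this paper we answer the question in the affirmative, for losses of bounded range and bounded gradient. Each node keeps a \emph{ledger}: the total decrease that its surrogate functions have promised so far. A loss cannot fall by more than its range, so a large balance certifies that the node's own reports were wrong. The node sets its proximal penalty to an exponential function of the balance. This needs one scalar of memory per node, no function values, and no information on the errors.

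The contributions are as follows.
\begin{itemize}
\item \emph{Containment.} For arbitrary subspaces and error sequences, the residual of the proposed algorithm is a sum of node terms. Up to a vanishing transient, each is at most $1+\gamma$ times the error of that node alone, in root mean square (Theorem~\ref{thm:main}). The pooled bound $\cO(E_T+1/T)$ follows as a consequence.
\item \emph{Delays.} In an asynchronous network with Lipschitz regularizers and locally known delay bounds, the residual of a variable at its update times depends on no errors or delays other than those of the nodes that touch it (Theorem~\ref{thm:async}).
\item \emph{Necessity.} Standard methods do not contain errors (Proposition~\ref{prop:leak}). No method has a leading constant below $1$, or confines an error to one part of a node's report (Proposition~\ref{prop:sharp}).
\item \emph{Price.} On bounded-degree networks, containment raises the mean-square transient from $\cO(K/T)$ to $\cO(K\ln T/T)$. The latter order is optimal for large $T$ among all methods judged at the points they query, even centralized and randomized ones (Theorem~\ref{thm:lower}).
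\end{itemize}
Two limitations should be kept in mind. The transient grows with the size of the network, as it does for error-free gradient descent. Also, in the decentralized architecture the gradients may be arbitrary, but the nodes are assumed to execute the protocol.

The notation is as follows. Bold letters denote vectors and matrices, and $\norm{\cdot}$ is the Euclidean norm. We write $\Pi_R$ for the projection onto the centered ball of radius $R$, and $a^{\pm}=\max\{\pm a,0\}$. The root mean square of a sequence is
\[
\rms{\ba}:=\Big(\frac1T\sum_{t=1}^T\norm{\ba^t}^2\Big)^{1/2}.
\]

\section{Problem Formulation}\label{sec:problem}

A network of $K$ nodes seeks a stationary point of
\begin{equation}\label{eq:problem}
\Phi(\bz):=h(\bz)+F(\bz),\qquad F(\bz):=\sum_{k=1}^K g_k(\bz),
\end{equation}
over $\bz\in\R^n$. Here $g_k(\bz)=g_k(\bP_k\bz)$, and the $\bP_k$ are orthogonal projections with $\sum_k\bP_k\succ0$. This is the problem of \cite{kumar2019} with the local copies eliminated. A smooth non-convex part of the regularizer can be counted as one more loss.

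\begin{assumption}\label{as:h}
The function $h$ is proper, closed, convex, and bounded below. The initial point $\bz^1$ lies in $\cX:=\operatorname{dom}h$.
\end{assumption}

\begin{assumption}\label{as:g}
Each $g_k$ is continuously differentiable. Positive constants $L_k,G_k,B_k$ are known such that, for all $\bz,\bz'\in\cX$,
\begin{gather}
\norm{\nabla g_k(\bz)-\nabla g_k(\bz')}\le L_k\norm{\bP_k(\bz-\bz')},\label{eq:smooth}\\
\norm{\nabla g_k(\bz)}\le G_k,\qquad |g_k(\bz)-g_k(\bz')|\le B_k.\label{eq:bounded}
\end{gather}
\end{assumption}

Such constants exist for every loss with Lipschitz gradient if $\cX$ is bounded, and for every bounded loss with Lipschitz gradient if $\cX=\R^n$. We put $\Delta:=\Phi(\bz^1)-\inf\Phi$.

In round $t$, node $k$ reports
\begin{equation}\label{eq:report}
\gh_k^t=\nabla g_k(\bz^t)+\be_k^t,\qquad \be_k^t\in\operatorname{range}(\bP_k).
\end{equation}
Nothing else is assumed about $\be_k^t$. It may be random, systematic, or chosen by an adversary who knows the losses and the whole history.

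Each projection is split as $\bP_k=\sum_{j\in\cN_k}\bP_{kj}$ into $n_k:=|\cN_k|$ mutually orthogonal projections, called \emph{pieces}. The splitting depends on the architecture.

\subsubsection{Fusion-centric architecture}
A server stores $\bz$ and receives all reports. The projections are arbitrary, and we take $n_k=1$.

\subsubsection{Fully decentralized architecture}
The variable consists of blocks $\bz_j$, each with an owner, and $h(\bz)=\sum_jh_j(\bz_j)$. The loss $g_k$ touches the blocks $j\in\cN_k$, and $\bP_{kj}$ is the coordinate projection onto block $j$. Let $\cM_j:=\{k: j\in\cN_k\}$. Node $k$ communicates only with the owners of the blocks it touches. The residual of block $j$ is
\begin{equation}\label{eq:res}
\vartheta_j(\bz):=\operatorname{dist}\big(0,\nabla_jF(\bz)+\partial h_j(\bz_j)\big).
\end{equation}
We say that a method \emph{contains} errors if, apart from a term that vanishes as $T\to\infty$, the average of $\vartheta_j^2$ is bounded in terms of the errors of the nodes in $\cM_j$ alone.

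\section{Ledger-Based Successive Convex Approximation}

\subsection{Damped surrogate functions}
Each report is first clipped, piece by piece:
\begin{equation}\label{eq:clip}
\bv_{kj}^t:=\Pi_{G_k}(\bP_{kj}\gh_k^t).
\end{equation}
For a penalty $\mu>0$, define the Huber function
\begin{equation}\label{eq:huber}
\psi_{k}(\ba;\mu):=\max_{\norm{\bu}\le2G_k}\Big\{\ip{\bu}{\ba}-\frac{\norm{\bu}^2}{2\mu}\Big\}.
\end{equation}
It is convex and differentiable, and its gradient is the maximizer $\Pi_{2G_k}(\mu\ba)$. It equals $\frac\mu2\norm{\ba}^2$ near the origin and satisfies $0\le\psi_k(\ba;\mu)\le2G_k\norm{\ba}$. Given a base penalty $\ell_k\ge L_k$, piece $j$ of node $k$ evaluates a step $\bd$ by
\begin{equation}\label{eq:q}
q_{kj}^t(\bd):=\ip{\bv_{kj}^t}{\bd}+\frac{\ell_k}{2}\norm{\bP_{kj}\bd}^2+\psi_k(\bP_{kj}\bd;\mu_k^t).
\end{equation}
When the report is exact, $\sum_jq_{kj}^t(\bd)$ is an upper bound on $g_k(\bz^t+\bd)-g_k(\bz^t)$ for $\bz^t+\bd\in\cX$.

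\subsection{General update rule}
Fix scales $\beta_k>0$ and let
\begin{equation}\label{eq:m}
m_k(a):=\ell_k\big(1+\exp(a/\beta_k)\big).
\end{equation}
Starting from the ledgers $D_k^1=0$, round $t$ consists of
\begin{subequations}\label{eq:alg}
\begin{align}
\mu_k^t&=m_k(D_k^t),\label{eq:mu}\\
\bd^t&=\arg\min_{\bd}\ h(\bz^t+\bd)+\sum_{k}\sum_{j\in\cN_k}q_{kj}^t(\bd),\label{eq:d}\\
\bz^{t+1}&=\bz^t+\bd^t,\\
D_k^{t+1}&=D_k^t-\sum_{j\in\cN_k}q_{kj}^t(\bd^t).\label{eq:ledger}
\end{align}
\end{subequations}
The subproblem \eqref{eq:d} is strongly convex.

The ledger of an exact node never exceeds $B_k$, no matter how long the other nodes keep it moving. The ledger of a node that drives the network with wrong gradients grows, and its subspace becomes harder to move. The ledger also falls when the node resists the motion of the others, which releases the subspace again. This keeps a node that erred in the past from obstructing the network for longer than its errors justify.

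\subsection{Connections to existing works}
\begin{itemize}
\item The formulation and the use of a time-averaged error of unspecified origin are from \cite{kumar2019}. Asynchronous methods for partially separable problems appear in \cite{kumar2017,cannelli2021}. These works give network-wide guarantees.
\item Measuring the energy that a component generates, and adding damping when it generates too much, is the idea of time-domain passivity control \cite{hannaford2002}. Trust-region methods also audit predicted decreases, but they use function values \cite{conn2000}. Our analysis uses an exponential potential, as is common in online learning \cite{cesa2006}. What is new is the law \eqref{eq:m}--\eqref{eq:alg} and the node-wise bound that it yields.
\item Dry friction is known to absorb errors that stay below a given threshold \cite{adly2020}. Here no threshold is given, and the errors may come in bursts.
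\item Theorem~\ref{thm:main} is a componentwise backward error bound in the sense of \cite{oettli1964}. The aim of confining faults to a neighborhood comes from self-stabilization \cite{nesterenko2002}. Local optimality at every node of a network, with exact data, is studied in \cite{balliu2025}.
\item Byzantine-robust aggregation \cite{karimireddy2022} treats nodes that all share the same variables, and it limits the fraction of faulty nodes. We allow any number of faulty nodes and protect the directions that they do not touch.
\end{itemize}

\section{Implementation in Distributed Topologies}

\subsection{Fusion-centric implementation}
The server keeps the ledgers and performs \eqref{eq:alg}. Node $k$ receives $\bP_k\bz^t$ and returns $\gh_k^t$, and a missing report is replaced by zero. Since the nodes do nothing else, they need not be trusted in any way.

\subsection{Decentralized partially separable objective}
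In the decentralized architecture, \eqref{eq:d} separates across blocks, and each $q_{kj}^t$ is a function of $\bd_j$ alone. The resulting single-loop method is Algorithm~\ref{alg:dec}.

\begin{algorithm}
\caption{Decentralized ledger-based method, round $t$}\label{alg:dec}
\begin{algorithmic}[1]
\STATE Node $k$ sends $m_k(D_k)$ and the clipped block $\bv_{kj}$ of its latest gradient to each owner $j\in\cN_k$.
\FOR{each active owner $j\in\cS_t$}
\STATE Form $q_{kj}^t$, $k\in\cM_j$, from the latest messages.
\STATE Find $\bd_j^t$ minimizing $h_j(\bz_j^t+\bd_j)+\sum_{k\in\cM_j}q_{kj}^t(\bd_j)$.
\STATE Set $\bz_j^{t+1}=\bz_j^t+\bd_j^t$.
\STATE Send $\bz_j^{t+1}$ and $q_{kj}^t(\bd_j^t)$ to each $k\in\cM_j$.
\ENDFOR
\STATE Inactive owners set $\bd_j^t=0$ and keep their blocks.
\STATE Node $k$ subtracts each received $q_{kj}$ from $D_k$.
\end{algorithmic}
\end{algorithm}

With all owners active and no delays, this is exactly \eqref{eq:alg}. In asynchronous operation the active sets $\cS_t$ are arbitrary. We then let $D_k^t$ denote the complete ledger, that is, the sum of the entries $-q_{ki}^s(\bd_i^s)$ over $s<t$ and $i\in\cN_k\cap\cS_s$.

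\begin{assumption}\label{as:delay}
Each $h_j$ is the sum of an $H_j$-Lipschitz convex function and the indicator of a closed convex set. Node $k$ knows an integer $\tau_k\ge0$ such that the following hold whenever an owner $j\in\cN_k$ is active in round $t$.
\begin{enumerate}
\item[a.] The unclipped report that it uses is $\nabla_jg_k(\hat\bz)+\bxi_{kj}^t$. Each block of $\hat\bz$ is at most $\tau_k$ rounds old, and $\bxi_{kj}^t$ is arbitrary.
\item[b.] The penalty that it uses is $m_k(\hat D)$, where $\hat D$ is $D_k^t$ with any of the entries of the last $\tau_k$ rounds omitted.
\end{enumerate}
\end{assumption}
We collect the $\bxi_{kj}^t$ of the active blocks in $\bxi_k^t$. The parameters in this setting also use the locally computable constants
\begin{equation}\label{eq:Gbar}
\bar G_k:=\max_{j\in\cN_k}\Big(H_j+\sum_{i\in\cM_j}G_i\Big).
\end{equation}

\section{Convergence Analysis}

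\subsection{Preliminaries}
Fix $\gamma\in(0,1]$ and put $\kappa:=1+\gamma$. A piece is \emph{active} in a round if its block is updated. In \eqref{eq:alg} all pieces are active. For an active piece that uses the penalty $\mu_{kj}^t$, define
\begin{align}
\eb_{kj}^t&:=\bv_{kj}^t-\bP_{kj}\nabla g_k(\bz^t),\\
\bu_{kj}^t&:=\Pi_{2G_k}(\mu_{kj}^t\bP_{kj}\bd^t),\\
\bp_{kj}^t&:=\eb_{kj}^t+\bu_{kj}^t,\\
\bw_{kj}^t&:=\bP_{kj}\big(\nabla g_k(\bz^{t+1})-\ell_k\bd^t\big)-\bv_{kj}^t-\bu_{kj}^t.\label{eq:w}
\end{align}
For an inactive piece these four vectors are zero. Dropping the index $j$ denotes the sum over $j\in\cN_k$, whose terms are orthogonal.

Clipping is a projection onto a ball that contains the true value, so it does not increase the error. Moreover,
\begin{equation}\label{eq:sizes}
\norm{\eb_{kj}^t}\le2G_k,\qquad \norm{\bp_{kj}^t}\le4G_k.
\end{equation}
The analysis uses a corrected ledger, which the nodes cannot observe, and a measure of movement:
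\begin{align}
A_k^t&:=D_k^t+g_k(\bz^t)-g_k(\bz^1),\label{eq:A}\\
V_k&:=\frac{\ell_k}{2}\sum_{t=1}^T\norm{\bP_k\bd^t}^2.
\end{align}
By \eqref{eq:bounded}, $|A_k^t-D_k^t|\le B_k$. We write $A_k$ for $A_k^{T+1}$.

\subsection{Main result and proofs}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:h} and \ref{as:g}, run \eqref{eq:alg} with $\ell_k\ge L_k$ and
\begin{equation}\label{eq:beta}
\beta_k=\frac{B_k+8n_kG_k^2/\ell_k}{\ln(1+\gamma)}.
\end{equation}
For every error sequence, the vectors $\bw_k^t\in\operatorname{range}(\bP_k)$ satisfy
\begin{equation}\label{eq:split}
\sum_{k=1}^K\bw_k^t\in\nabla F(\bz^{t+1})+\partial h(\bz^{t+1}).
\end{equation}
For every $T\ge1$ and every $k$,
\begin{equation}\label{eq:main}
\rms{\bw_k}\le(1+\gamma)\rms{\be_k}+4\sqrt{\frac{\ell_ka_k}{T}},
\end{equation}
where the numbers $a_k\ge0$, which depend on $T$, sum to at most
\begin{equation}\label{eq:DT}
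\Delta_T:=\Delta+\sum_{k=1}^K\beta_k\ln\!\Big(1+T\min\Big\{1,\frac{\rms{\be_k}^2}{\ell_k\beta_k}\Big\}\Big).
\end{equation}
\end{thm}

Thus $\bz^{t+1}$ is exactly stationary for the problem in which each $g_k$ is tilted by $-\ip{\bw_k^t}{\cdot}$, and the tilt of each loss is controlled by the errors of that loss. Exact nodes add nothing to $\Delta_T$. A faulty node adds at most $\beta_k\ln(1+T)$, however large its errors are.

The pooled guarantee is also retained. We have $\Delta_T\le\Delta+T\sum_k\rms{\be_k}^2/\ell_k$ and
\[
\Big\|\sum_k\bw_k^t\Big\|^2\le\lambda_{\max}\Big(\sum_k\bP_k\Big)\sum_k\norm{\bw_k^t}^2,
\]
so the mean-square residual of the whole vector is $\cO(\sum_k\rms{\be_k}^2+1/T)$.

\begin{cor}\label{cor:local}
In the decentralized architecture, the iterates of Theorem~\ref{thm:main} satisfy, for every block $j$,
\begin{multline}\label{eq:local}
\Big(\frac1T\sum_{t=1}^T\vartheta_j(\bz^{t+1})^2\Big)^{1/2}\\
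\le(1+\gamma)\sum_{k\in\cM_j}\rms{\be_k}+4\Big(\frac{\Delta_T}{T}\sum_{k\in\cM_j}\ell_k\Big)^{1/2}.
\end{multline}
If Assumption~\ref{as:g} holds only for $k\in\cM_j$, then \eqref{eq:local} still holds for that block, with $\Delta_T$ replaced by
\[
h(\bz^1)-\inf h+\sum_{k\in\cM_j}B_k+\ln(1+T)\sum_{k=1}^K\beta_k .
\]
\end{cor}

The remote losses may therefore be misspecified or time-varying, and their reports need not be gradients at all.

\begin{thm}\label{thm:async}
Under Assumptions~\ref{as:h}--\ref{as:delay}, run Algorithm~\ref{alg:dec} with
\[
\ell_k=(1+\tau_k)L_k,\qquad\beta_k=\frac{B_k+8n_k\bar G_k^2/L_k}{\ln(1+\gamma)},
\]
and let $\bar\Delta_T:=\Delta+\ln(1+T)\sum_k\beta_k$. For every $T$ and every block $j$,
\begin{multline}\label{eq:async}
\Big(\frac1T\sum_{t\le T:\,j\in\cS_t}\vartheta_j(\bz^{t+1})^2\Big)^{1/2}\\
\le\sum_{k\in\cM_j}\bigg((1+\gamma)\rms{\bxi_k}+7\sqrt{\frac{n_k(1+\tau_k)L_k\bar\Delta_T}{T}}\bigg).
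\end{multline}
\end{thm}

Since $\bar\Delta_T$ involves no delay, a slow node affects only the bounds of the blocks that it touches.

\begin{rem}
Zero-mean noise is confined too, and it leaves no floor. Suppose that node $k$ draws one independent unbiased gradient sample of variance at most $\sigma_k^2$ per round. Let it average $b$ samples at a frozen point and report this average during the next $b$ rounds, reporting zero until the first average is ready. With timely messages we may take $\tau_k=2b$, and $\E\rms{\bxi_k}^2\le\sigma_k^2/b+G_k^2b/T$. The term of node $k$ in \eqref{eq:async} then has mean square $\cO(\sigma_k^2/b+b\ln T/T)$. This is $\cO(\sqrt{\ln T/T})$ for $b=\lceil\sqrt{T/\ln T}\rceil$, while blocks touched only by exact nodes keep the rate $\cO(\ln T/T)$.
\end{rem}

Both theorems follow from three lemmas, which apply to \eqref{eq:alg} and to Algorithm~\ref{alg:dec}. The first concerns one node and holds whatever steps the network takes.

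\begin{lem}\label{lem:node}
Suppose that each penalty used for node $k$ in round $t$ equals $m_k(\hat D)$ for some $\hat D$ with $|\hat D-D_k^t|\le\lambda_k$. Suppose also that $\ell_k\ge L_k$ and
\begin{equation}\label{eq:betacond}
\beta_k\ln\kappa\ge B_k+\lambda_k+8n_kG_k^2/\ell_k.
\end{equation}
Then
\begin{align}
T\rms{\bp_k}^2&\le\kappa^2T\rms{\eb_k}^2+8\ell_kA_k^-,\label{eq:node1}\\
A_k^+&\le\beta_k\ln\big(1+T\rms{\eb_k}^2/(\ell_k\beta_k)\big).\label{eq:node2}
\end{align}
\end{lem}

The second lemma is an energy balance for the network.

\begin{lem}\label{lem:balance}
It holds that $\sum_k(V_k+A_k^-)\le\Delta+\sum_kA_k^+$.
\end{lem}

The third identifies the residual.

\begin{lem}\label{lem:res}
For \eqref{eq:alg}, the inclusion \eqref{eq:split} holds. For Algorithm~\ref{alg:dec}, $\vartheta_j(\bz^{t+1})\le\sum_{k\in\cM_j}\norm{\bw_k^t}$ whenever $j\in\cS_t$. In both cases,
\begin{equation}\label{eq:wp}
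T\rms{\bw_k+\bp_k}^2\le8\ell_kV_k.
\end{equation}
\end{lem}

The lemmas are proved in Appendices~\ref{app:node} and \ref{app:balance}. Theorem~\ref{thm:main} and Corollary~\ref{cor:local} are proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:async} in Appendix~\ref{app:async}.

\subsection{Limits of containment}
We now work in the synchronous decentralized architecture. Suppose first that $h=0$ and that the blocks are scalars. Let $s_j^t$ be the sum of the reported derivatives with respect to $z_j$. Call a method \emph{block-wise} if $z_j^{t+1}-z_j^t$ is a deterministic function of $t$ and $s_j^1,\dots,s_j^t$, the same function for every $j$. This covers gradient descent with any step-size schedule, momentum, coordinatewise clipping, AdaGrad, and Adam.

\begin{prop}\label{prop:leak}
For every integer $r\ge1$ and every $\delta\in(0,1]$, there are a network, an initial point, constant errors of norm at most $\delta$, and a block $j$ with the following properties. The network has $|\cM_i|=3$, $n_k\le2$, $L_k=B_k=2$, and $G_k=\sqrt2$. Block $j$ is $r$ hops from the nearest block touched by an inexact node. Yet $\vartheta_j(\bz^t)\ge\delta/2$ for all $t$ under every block-wise method. The same holds for linearized DISC-ADMM with any fixed parameters and suitable initial multipliers.
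\end{prop}

A \emph{general method} chooses $\bz^t\in\cX$ as any randomized function of all earlier reports of all nodes.

\begin{prop}\label{prop:sharp}
The following hold for every general method and every $T$.
\begin{enumerate}
\item[a.] For any network with scalar blocks, any block $j$, and any $\delta_k>0$, there are bounded smooth losses and errors such that $\rms{\vartheta_j(\bz)}=\sum_{k\in\cM_j}\rms{\be_k}$ and $\E\rms{\be_k}^2\ge\delta_k^2/2$ for all $k\in\cM_j$.
\item[b.] There are a bounded smooth loss $g_1(z_1,z_2)$, bounded errors, and a block $j\in\{1,2\}$ such that the derivative with respect to $z_j$ is always reported exactly, but $\E\rms{\vartheta_j(\bz)}^2\ge1/2$.
\end{enumerate}
\end{prop}

By part (a), the factor $1+\gamma$ in \eqref{eq:local} cannot be replaced by a number below $1$. By part (b), the node is the smallest unit to which errors of unknown location can be confined. It remains to examine the transient.

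\begin{thm}\label{thm:lower}
There are universal constants $L,G,B,c>0$ with the following property. Let $K$ be even, $C\ge1$, and $T\ge2$. Consider the $K$-node instances with constants $L,G,B$, with $n_k\le2$ and $|\cM_j|\le2$, with $h$ an indicator function, and with blocks of dimension at most $1+\ln T$. Suppose that a general method satisfies
\begin{equation}\label{eq:hyp}
\sum_j\Big(\E\sum_{t=1}^T\vartheta_j(\bz^t)^2-C\sum_{k\in\cM_j}\E\sum_{t=1}^T\norm{\be_k^t}^2\Big)^{\!+}\le\Gamma
\end{equation}
on all these instances, against every adversary. Then
\[
\Gamma\ge\min\Big\{\frac{\sqrt T}{2}-1,\ cK\Big\lfloor\frac{c\ln T}{\ln(2+C)}\Big\rfloor\Big\}.
\]
\end{thm}

On these instances, Theorem~\ref{thm:main} with $\gamma=1$ and $\ell_k=L$ gives \eqref{eq:hyp} with $C=16$ and $\Gamma=\cO(K\ln T)$. Without errors it gives $\Gamma=\cO(K)$. For large $T$, the price of containment is therefore exactly one logarithmic factor, and no fixed value of $C$ avoids it. The propositions are proved in Appendix~\ref{app:props} and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

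\section{Conclusion}
For smooth non-convex losses of bounded range and gradient, the error floor of distributed optimization need not be shared. One ledger per node confines each error to the subspace of its source, with the best possible leading constant and with a logarithmic overhead that cannot be avoided. Locally known delays are confined by the same mechanism. We do not know whether containment is possible for losses that are only bounded below, or when decentralized nodes may also falsify their ledgers.

\appendices

\section{Proof of Lemma~\ref{lem:node}}\label{app:node}
We drop the index $k$, and sums over $j$ run over the pieces active in round $t$. Write $\bd_j=\bP_{kj}\bd^t$, which is zero for inactive pieces. By \eqref{eq:smooth},
\[
g(\bz^{t+1})-g(\bz^t)\le\ip{\nabla g(\bz^t)}{\bd^t}+\frac L2\sum_j\norm{\bd_j}^2.
\]
Since $\ell\ge L$, the definitions \eqref{eq:q}, \eqref{eq:ledger}, and \eqref{eq:A} give
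\begin{equation}\label{eq:inc}
A^{t+1}-A^t\le\sum_j\big(-\ip{\eb_j^t}{\bd_j}-\psi(\bd_j;\mu_j^t)\big).
\end{equation}
The function maximized in \eqref{eq:huber} is $(1/\mu_j^t)$-strongly concave, and its maximizer is $\bu_j^t$. The point $-\eb_j^t$ is feasible by \eqref{eq:sizes}. Hence
\[
-\ip{\eb_j^t}{\bd_j}-\frac{\norm{\eb_j^t}^2}{2\mu_j^t}\le\psi(\bd_j;\mu_j^t)-\frac{\norm{\bu_j^t+\eb_j^t}^2}{2\mu_j^t}.
\]
Substituting into \eqref{eq:inc}, we obtain
\begin{equation}\label{eq:y}
A^{t+1}-A^t\le y^t:=\sum_j\frac{\norm{\eb_j^t}^2-\norm{\bp_j^t}^2}{2\mu_j^t}.
\end{equation}
By \eqref{eq:sizes} and $\mu_j^t\ge\ell$, we have $|y^t|\le8n_kG^2/\ell$.

Introduce the increasing potential
\[
M(a):=\int_0^am(s)\,ds=\ell a+\ell\beta\big(e^{a/\beta}-1\big).
\]
By \eqref{eq:y} and the mean value theorem,
\[
M(A^{t+1})-M(A^t)\le M(A^t+y^t)-M(A^t)=m(\zeta)\,y^t
\]
for some $\zeta$ between $A^t$ and $A^t+y^t$. Each penalty is $\mu_j^t=m(\hat D)$, where
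\[
|\zeta-\hat D|\le|y^t|+B+\lambda\le\beta\ln\kappa
\]
by \eqref{eq:betacond}. Since $\ln m$ is $(1/\beta)$-Lipschitz, the ratio $m(\zeta)/\mu_j^t$ lies in $[1/\kappa,\kappa]$. Therefore
\[
M(A^{t+1})-M(A^t)\le\frac\kappa2\norm{\eb^t}^2-\frac1{2\kappa}\norm{\bp^t}^2.
\]
Summing over $t$ and using $A^1=0$ gives
\begin{equation}\label{eq:potential}
M(A^{T+1})+\frac{T}{2\kappa}\rms{\bp}^2\le\frac{\kappa T}{2}\rms{\eb}^2.
\end{equation}
Since $m\le2\ell$ on $(-\infty,0]$, we have $M(a)\ge-2\ell a^-$. With $\kappa\le2$, this gives \eqref{eq:node1}. For $a\ge0$ we have $M(a)\ge\ell\beta(e^{a/\beta}-1)$, which gives \eqref{eq:node2}. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:balance} and \ref{lem:res}}\label{app:balance}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:balance}]
The step $\bd^t$ minimizes the objective of \eqref{eq:d}, restricted to the active pieces, over the subspace of steps that move only active blocks. On that subspace the objective remains convex after $\sum_k\frac{\ell_k}2\norm{\bP_k\bd}^2$ is subtracted, and its value at $\bd=0$ is $h(\bz^t)$. Hence
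\begin{equation}\label{eq:descent}
h(\bz^{t+1})+\sum_{k,j}q_{kj}^t(\bd^t)+\sum_k\frac{\ell_k}2\norm{\bP_k\bd^t}^2\le h(\bz^t).
\end{equation}
Summing over $t$ yields
\[
\sum_kD_k^{T+1}\ge h(\bz^{T+1})-h(\bz^1)+\sum_kV_k.
\]
Add $F(\bz^{T+1})-F(\bz^1)$ to both sides. By \eqref{eq:A}, we get $\sum_kA_k\ge-\Delta+\sum_kV_k$. The claim follows from $A_k=A_k^+-A_k^-$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:res}]
The optimality condition of \eqref{eq:d} is
\[
-\sum_{k,j}\big(\bv_{kj}^t+\ell_k\bP_{kj}\bd^t+\bu_{kj}^t\big)\in\partial h(\bz^{t+1}).
\]
Adding $\nabla F(\bz^{t+1})$ and using \eqref{eq:w} gives \eqref{eq:split}. In Algorithm~\ref{alg:dec} the same condition holds in each active block $j$, and only the nodes in $\cM_j$ contribute to that block.

Finally, $\bw_k^t+\bp_k^t$ is the projection onto the active pieces of
\[
\nabla g_k(\bz^{t+1})-\nabla g_k(\bz^t)-\ell_k\bP_k\bd^t.
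\]
Its norm is at most $2\ell_k\norm{\bP_k\bd^t}$ by \eqref{eq:smooth}, which gives \eqref{eq:wp}.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:local}}\label{app:main}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:node} applies with $\lambda_k=0$. Put $a_k:=V_k+A_k^-$. By the triangle inequality, \eqref{eq:node1}, and \eqref{eq:wp},
\begin{align}
\rms{\bw_k}&\le\kappa\rms{\eb_k}+\sqrt{8\ell_k/T}\,\Big(\sqrt{A_k^-}+\sqrt{V_k}\Big)\nonumber\\
&\le\kappa\rms{\eb_k}+4\sqrt{\ell_ka_k/T}.\label{eq:combined}
\end{align}
By \eqref{eq:sizes} and \eqref{eq:betacond}, $\norm{\eb_k^t}^2\le4n_kG_k^2\le\ell_k\beta_k$. Lemma~\ref{lem:balance} and \eqref{eq:node2} therefore give
\begin{equation}\label{eq:suma}
\sum_ka_k\le\Delta+\sum_k\beta_k\ln\!\Big(1+T\min\Big\{1,\frac{\rms{\eb_k}^2}{\ell_k\beta_k}\Big\}\Big).
\end{equation}
It remains to use $\rms{\eb_k}\le\rms{\be_k}$.
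\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:local}]
By Lemma~\ref{lem:res}, the left side of \eqref{eq:local} is at most $\sum_{k\in\cM_j}\rms{\bw_k}$. Apply \eqref{eq:main} and the Cauchy--Schwarz inequality.

For the second claim, replace each $g_k$ with $k\notin\cM_j$ by zero, and regard its entire report as an error. This changes neither the run nor $\vartheta_j$. The new instance satisfies Assumption~\ref{as:g}, and its initial gap is at most $h(\bz^1)-\inf h+\sum_{k\in\cM_j}B_k$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:async}}\label{app:async}
We first bound the steps. Let $j\in\cN_k$ be active. The inequality \eqref{eq:descent} holds for block $j$ separately. Dropping the nonnegative Huber terms from it gives
\[
\Big(\sum_{i\in\cM_j}\ell_i\Big)\norm{\bd_j^t}^2\le\Big(H_j+\sum_{i\in\cM_j}G_i\Big)\norm{\bd_j^t}.
\]
Thus $\norm{\bd_j^t}\le\bar G_k/\ell_k$. Each ledger entry then satisfies
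\[
|q_{kj}^t(\bd_j^t)|\le3G_k\norm{\bd_j^t}+\frac{\ell_k}2\norm{\bd_j^t}^2\le\frac{4\bar G_k^2}{\ell_k}.
\]
By Assumption~\ref{as:delay}b, we may take $\lambda_k=4n_k\tau_k\bar G_k^2/\ell_k$ in Lemma~\ref{lem:node}. Condition \eqref{eq:betacond} holds because
\[
\lambda_k+\frac{8n_kG_k^2}{\ell_k}\le\frac{8n_k\bar G_k^2(1+\tau_k)}{\ell_k}=\frac{8n_k\bar G_k^2}{L_k}.
\]
Consequently \eqref{eq:combined} and \eqref{eq:suma} hold, and $V_k\le a_k\le\bar\Delta_T$.

Next we bound the error due to staleness. Any point $\hat\bz$ of Assumption~\ref{as:delay}a lies in $\cX$, since $\cX$ is a product set. By the Cauchy--Schwarz inequality in each block,
\[
\norm{\bP_k(\hat\bz-\bz^t)}^2\le\tau_k\sum_{s=\max\{1,t-\tau_k\}}^{t-1}\norm{\bP_k\bd^s}^2.
\]
Apply \eqref{eq:smooth}, and sum over the at most $n_k$ active pieces and over $t$. The total squared error due to staleness is at most
\[
2n_kL_k^2\tau_k^2V_k/\ell_k\le2n_k\ell_kV_k.
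\]
Hence $\rms{\eb_k}\le\rms{\bxi_k}+\sqrt{2n_k\ell_k\bar\Delta_T/T}$. Insert this into \eqref{eq:combined} and use $2\sqrt{2n_k}+4\le7\sqrt{n_k}$. Lemma~\ref{lem:res} then gives \eqref{eq:async}. \hfill$\blacksquare$

\section{Proofs of Propositions~\ref{prop:leak} and \ref{prop:sharp}}\label{app:props}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:leak}]
The blocks are the vertices of a tree of depth $r$. The root has three children, and every other internal vertex has two. Each edge is an exact node with loss $1-\cos(z_{\rm child}-z_{\rm parent})$. Each leaf is touched by two further nodes, whose losses are zero and which always report $-\delta/2$.

Let $\nu_0:=2^{r-1}$ and
\[
\omega:=\frac{3\nu_0\delta}{6\nu_0-2}\in\Big(\frac\delta2,\frac{3\delta}4\Big].
\]
Choose $\bz^1$ so that, on the edge above a subtree with $\nu$ leaves, the difference $\varphi_\nu=z_{\rm child}-z_{\rm parent}$ satisfies
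\[
\sin\varphi_\nu=\delta\nu-\omega(2\nu-1).
\]
This is possible because the right side is affine in $\nu$, equals $\delta-\omega$ at $\nu=1$, and equals $\omega/3$ at $\nu=\nu_0$. The total reported derivative is $\sin\varphi_1-\delta$ at a leaf, $\sin\varphi_\nu-2\sin\varphi_{\nu/2}$ at an internal vertex, and $-3\sin\varphi_{\nu_0}$ at the root. All three equal $-\omega$.

The reports are invariant under a common shift of all blocks. By induction, a block-wise method moves all blocks by the same amount in every round. The root, whose reports are exact, keeps the residual $\omega>\delta/2$.

For $h=0$, the linearized updates of \cite{kumar2019} with parameters $\rho,\eta>0$ read, in this network,
\begin{align*}
z_j^{t+1}&=\tfrac13\textstyle\sum_{k\in\cM_j}\big(x_{kj}^t+y_{kj}^t/\rho\big),\\
x_{kj}^{t+1}&=\frac{\rho z_j^{t+1}-y_{kj}^t+x_{kj}^t/\eta-[\gh_k^{t+1}]_j}{\rho+1/\eta},\\
y_{kj}^{t+1}&=y_{kj}^t+\rho\,(x_{kj}^{t+1}-z_j^{t+1}).
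\end{align*}
Let $s:=\omega/(3\rho+3/\eta)$. Substitution shows that $z_j^{t+1}=z_j^t+s$, $x_{kj}^t=z_j^t$, and $y_{kj}^t=-[\gh_k^1]_j-s/\eta$ solve these equations. This is again a common shift.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sharp}]
In both parts $h=0$.

(a) Let $g_k=\delta_k\sin(z_j+\varphi)$ for $k\in\cM_j$, let all other losses vanish, and let all reports be zero. Then $\norm{\be_k^t}=\delta_k|\cos(z_j^t+\varphi)|$, and $\vartheta_j(\bz^t)$ is the sum of these numbers. The law of the iterates does not depend on $\varphi$. One of $\varphi=0$ and $\varphi=\pi/2$ therefore gives an expected mean-square cosine of at least $1/2$.

(b) Put $\varphi=z_1-z_2$ and report $(-\sin\varphi,-\cos\varphi)$. The first entry is exact if $g_1=\cos\varphi$, and the second is exact if $g_1=\sin\varphi$. The iterates have the same law in both cases. The two corresponding squared residuals sum to $1$ at every point.
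\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The adversary repeatedly sends one block to a new vertex of a simplex. The method has to follow, because the latest reports may be the true ones. On the way to each vertex it crosses a barrier that forces a residual in a neighboring block, whose only loss is exact.

\subsubsection*{The barrier}
Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1/4,\infty)$. For $b\in\{0,1\}$, put
\[
f_b(\xi,y):=-\xi\cos y+\tfrac14\sin2y-b\,\chi(\xi-\sin y)\cos y.
\]
Write $\alpha:=\xi-\sin y$. Near any point with $\alpha<0$, the functions $f_0$ and $f_1$ coincide. We claim that
\begin{equation}\label{eq:barrier}
\max_b|\partial_yf_b|\ge1/18\qquad\text{if }0\le\alpha\le4.
\end{equation}
Indeed, $\partial_yf_0=\frac12+\alpha\sin y$, which is at least $\frac14$ for $0\le\alpha\le\frac14$. For $\alpha\ge\frac14$ we have $\partial_yf_1=\frac12+(\alpha+1)\sin y$. Then $(\alpha+1)\partial_yf_0-\alpha\,\partial_yf_1=\frac12$, and \eqref{eq:barrier} follows from $2\alpha+1\le9$.

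\subsubsection*{The instances}
The network consists of $K/2$ disjoint pairs of nodes. Each pair has two blocks: $\bx$, constrained to the probability simplex of $\R^N$, and $\by\in\R^N$, which is unconstrained. The integer $N$ is chosen below, and $\bi_1,\dots,\bi_N$ denote the vertices of the simplex.

Let $\theta:\R\to[0,1]$ be smooth, with $\theta=0$ on $(-\infty,1/4]$ and $\theta=1$ on $[1/2,\infty)$. The first node of a pair is exact and has the loss
\[
g(\bx,\by):=\sum_{i=1}^N\theta(x_i)\,f_{b_i}(8x_i-5,\,y_i).
\]
All bits $b_i$, over all pairs, are independent and uniform. On the simplex at most three terms are nonzero, and the Hessian is block diagonal with bounded blocks. So $g$ satisfies Assumption~\ref{as:g} with universal constants. Let $G_0$ be a universal bound on its partial derivatives, and put $\Lambda:=2G_0+2$.

The second node touches only $\bx$. In \emph{world} $i$ its loss is $-\Lambda x_i$. In that world,
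\begin{equation}\label{eq:force}
\vartheta_{\bx}\ge1\qquad\text{whenever }\bx\ne\bi_i.
\end{equation}
To see this, take $i'\ne i$ with $x_{i'}>0$. The unit direction $(\bi_i-\bi_{i'})/\sqrt2$ is feasible, and the derivative of $F$ along it is at most $(2G_0-\Lambda)/\sqrt2\le-1$.

Set $\varrho:=2+2C\Lambda^2$ and $N:=\lfloor\ln T/(2\ln\varrho)\rfloor$. We may assume $N\ge1$ and $\Gamma+1\le\sqrt T/2$, since otherwise there is nothing to prove.

\subsubsection*{The adversary}
In each pair, the second node reports $-\Lambda\bi_i$ during \emph{phase} $i$, starting with phase $1$. Phase $i$ ends with its first round in which $\bx=\bi_i$. After phase $N$ the report remains $-\Lambda\bi_N$. In the \emph{base instance}, every pair is in world $N$ and faces this adversary. By averaging, \eqref{eq:hyp} also holds when the expectations include the random bits.

\subsubsection*{The method must finish all phases}
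Fix a pair. Let $T_i$ be the last round of its phase $i$ in the base instance, with $T_i=T$ if that phase has not ended by round $T$, and with $T_0=0$.

Modify the base instance by putting this pair in world $i$ and letting its second node report truthfully from phase $i$ on. The two runs coincide through round $T_i$. In the modified instance, the total squared error of that node is $2\Lambda^2T_{i-1}$. By \eqref{eq:force}, the total squared residual of $\bx$ is at least $T_i-T_{i-1}-1$. Hence \eqref{eq:hyp} gives
\[
\E T_i\le(1+2C\Lambda^2)\,\E T_{i-1}+\Gamma+1.
\]
By induction, $\E T_N\le(\Gamma+1)\varrho^N\le T/2$. So with probability at least $1/2$ we have $T_N<T$, and then the pair visits every vertex of its simplex.

\subsubsection*{Each phase has a cost}
Return to the base instance. Call index $i$ of the pair \emph{exposed} in a round if
\[
\alpha_i:=8x_i-5-\sin y_i\ge0.
\]
This is the case at $\bx=\bi_i$, so each index is exposed by round $T$ with probability at least $1/2$. At an exposure, $x_i\ge1/2$ and $\alpha_i\le4$. In particular, $\theta(x_i)=1$.

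No report before the first exposure of $i$ depends on $b_i$. Whether and when that exposure occurs, and the point queried there, are therefore independent of $b_i$. By \eqref{eq:barrier}, the conditional expectation of $(\partial_{y_i}g)^2$ at that point is at least $1/(2\cdot18^2)$. Summing over $i$ gives
\[
\E\sum_{t=1}^T\vartheta_{\by}(\bz^t)^2\ge\frac{N}{4\cdot18^2}.
\]
Each block $\by$ is touched only by an exact node. Summing over the $K/2$ pairs, \eqref{eq:hyp} yields $\Gamma\ge KN/2592$. Since $\ln\varrho$ is at most a universal multiple of $\ln(2+C)$, the theorem follows. \hfill$\blacksquare$

\end{document}
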